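# Optimal Model Selection in Sparse Directed Networks with Reciprocity

Claude

*Autonomous unpublished manuscript*

## Abstract

In many directed networks, a link is far more likely when the reverse link is present. The selection theory of Stein & Leng (2021, 2023) for sparse sender and receiver effects assumes independent links, and reciprocity was left there as an open problem. We prove selection consistency in the model with a reciprocity parameter, which may diverge. The result allows covariates, bounded expected degrees, node effects of any size, and \(n^\kappa\) nonzero effects for any unknown \(\kappa<1\). For sparse networks we determine the minimax signal threshold, including its constant. The threshold has a phase transition in the strength of reciprocity, and its order depends only on the number of unreciprocated links. It is attained by conditional likelihood ratio tests whose levels are set by degree ranks. We also show that the \(\ell_1\)-penalized likelihood estimator can fail for every value of its penalty at signals far above the threshold, whether or not it models reciprocity.

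**Keywords:** \(p_1\) model; Degree heterogeneity; Reciprocity; Selection consistency; Sparse networks.

## 1 Introduction

A basic question about a directed network is which nodes send or attract more links than their covariates explain. In the friendship network of Lazega (2001), for example, one would like to know which lawyers are unusually sociable and which are unusually popular. Three features of such data make this difficult.

1. **Reciprocity.** Nominations tend to be returned, so a sociable node can have a large in-degree without being popular.
2. **Sparsity.** A typical node may have only a few links.
3. **Hubs.** Some nodes may link to almost everyone, while others barely differ from the rest.

Let \(A\) be the adjacency matrix of a directed network on \(n\) nodes, and let \(Z_{ij}\in\mathbb R^p\) be covariates. We assume that the dyads \((A_{ij},A_{ji})\), \(i<j\), are independent, with

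\[
P(A_{ij}=\sigma_1,A_{ji}=\sigma_2)\propto\exp(\sigma_1\eta_{ij}+\sigma_2\eta_{ji}+\delta\sigma_1\sigma_2),\qquad \eta_{ij}=\alpha_i+\beta_j+\mu+\gamma^TZ_{ij},\tag{1}
\]

for \(\sigma_1,\sigma_2\in\{0,1\}\). The vector \(\vartheta=(\alpha^T,\beta^T)^T\in\mathbb R_+^{2n}\) is sparse, and we want to recover its support \(S\). This is a parameter-sparse version of the \(p_1\) model of Holland & Leinhardt (1981). For \(\delta=0\) it is the model of Stein & Leng (2021), whose concluding section proposes the extension (1). If degrees are bounded and a fixed fraction of links is returned, then \(\delta\) must grow like \(\log n\) (Krivitsky & Kolaczyk 2015). It is therefore important to let \(\delta\) diverge.

### 1.1 Reciprocity misleads the \(\ell_1\) penalty

Stein and Leng minimize the negative log-likelihood plus \(\lambda\|\vartheta\|_1\) over \(\vartheta\ge0\), leaving the other parameters unpenalized. Under reciprocity one could keep this estimator, or add \(\delta\) as a further unpenalized parameter. Neither is adequate.

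**Proposition 1.** *Consider (1) without covariates, with \(e^\mu=n^{-1/5}\) and \(\delta=-\mu\). In each case below, the unlisted entries of \(\vartheta\) are zero. With probability tending to one, there is no \(\lambda\ge0\) for which a minimizer has support \(S\).*

1. *The fit sets \(\delta=0\), and the truth has \(\alpha_1=2\), \(\beta_2=1\).*
2. *The fit estimates \(\delta\), and the truth has \(\alpha_i=3\log n\) for \(i\le\lceil\log n\rceil\) and \(0<\beta_n=o(n^{-3/10})\).*

In this setting, the estimator of Section 2 recovers \(S\) as soon as all nonzero effects exceed \(Cn^{-2/5}\sqrt{\log n}\).

### 1.2 Previous work and contributions

The closest result is Theorem 1 of Stein & Leng (2021, 2023). It assumes \(\delta=0\), link probabilities in \([\rho_n,1-\rho_n]\), and a balancing condition that implies

\[
(|S|+1)^2\rho_n^{-2}\sqrt{\log n/n}\to0.\tag{2}
\]

Their estimator then excludes all inactive parameters and includes those above \(C\rho_n^{-1}\sqrt{\log n/n}\). Condition (2) forces \(|S|=o(n^{1/4})\) and expected degrees larger than \(n^{3/4}\).

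For undirected networks, Chen et al. (2021) introduced the sparse \(\beta\)-model and gave a sufficient condition for support recovery. Stein et al. (2020) added covariates. Mukherjee et al. (2018) found sharp thresholds for detecting whether any signal is present. For models with reciprocity and non-sparse node effects, Feng, Jin, Tian & Yan (2026), Feng, Tian & Yan (2026) and Yan et al. (2026) developed estimators and tests. We know of no earlier support recovery result for the node effects in (1).

Several ideas used below come from other settings. In Gaussian regression, Ji & Jin (2012) and Jin et al. (2014) derived phase diagrams for variable selection. They obtained the constant \(1+\sqrt\kappa\), and showed that correlated \(2\times2\) blocks can move the boundary and make the LASSO suboptimal. Our phase transition is a network counterpart of theirs. Chernoff-type exponents, graph splitting and nodewise refinement are familiar from Abbe & Sandon (2015). Data-dependent Bonferroni weights appear in Westfall et al. (2004), and weights based on screening ranks in Ionita-Laza et al. (2007).

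**Main contributions.**

- We prove selection consistency under reciprocity, with an explicit information criterion for inclusion and no upper bound on the node effects (Theorem 1).
- We prove a converse for all estimators (Theorem 2), and obtain the exact minimax threshold in sparse networks (Theorem 3). One estimator attains it for all \(\kappa\in(0,1)\) simultaneously.
- Even for \(\delta=0\), we remove (2) and lower the required signal to order \(\sqrt{\log n/(n\rho_n)}\) (Corollary 2).

### 1.3 Notation and the plan

Write \(\theta_i=(\alpha_i,\beta_i)\) and \(\xi=(\mu,\delta,\gamma^T)^T\). Node \(i\) is *baseline* if \(\theta_i=0\) and *active* otherwise. Put

\[
a=ne^\mu,\qquad m=ne^{2\mu+\delta},\qquad v=a+m,
\]
\[
u_{ij}=e^{\mu+\gamma^TZ_{ij}},\qquad m_{ij}=e^\delta u_{ij}u_{ji},\qquad w_{ij}=u_{ij}+u_{ji}+m_{ij},\qquad z_{ij}=(1,Z_{ij}^T)^T.
\]

When \(\vartheta=0\), the expected numbers of one-way and mutual dyads at a node have orders \(a\) and \(m\). Hats denote plug-in estimates. The constants \(c,C>0\) may change between lines and do not depend on \(n\). Matrices are compared in the positive semidefinite order.

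Section 2 defines the estimator, Section 3 states the theory, and Section 4 concludes. All proofs are in the supplementary materials.

## 2 Estimation

The procedure uses a compact convex set \(\Gamma\) containing \(\gamma\), and a slowly growing integer \(L\). Split the nodes into \(L\) folds of nearly equal size. Assign each dyad, independently and uniformly, to one of the layers \(1,\dots,L+1\). Let

\[
O_{jk}=(1-A_{jk})(1-A_{kj}),\qquad Y_{jk}=A_{jk}(1-A_{kj}),\qquad M_{jk}=A_{jk}A_{kj}
\]

indicate null, one-way and mutual dyads. The *pilot fit* on a set of dyads is

\[
(\hat\mu,\hat\gamma)\in\arg\min_{\varphi\in\mathbb R\times\Gamma}\sum\big\{O_{jk}e^{\varphi^Tz_{jk}}-Y_{jk}\varphi^Tz_{jk}\big\},\qquad e^{\hat\delta}=\frac{\sum M_{jk}}{\sum O_{jk}\hat u_{jk}\hat u_{kj}},\tag{3}
\]

where the sums run over both orientations of each dyad. We allow \(e^{\hat\delta}=0\). If a required quantity is undefined, the procedure returns the empty set.

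For each fold \(F\), with complement \(V\), do the following.

**Step 1: find a reference set.** Start from \(R_0=V\). For \(\ell=1,\dots,L\), compute (3) on the dyads of layer \(\ell\) within \(R_{\ell-1}\). Let \(R_\ell\) consist of those \(j\in R_{\ell-1}\) with

\[
\hat r_j:=\sum_{k\in R_{\ell-1}:\ \{j,k\}\text{ in layer }\ell}(1-O_{jk}-\hat w_{jk}O_{jk})\le n^{1-\ell/L}+(\log n)^2\sqrt{\hat v}.\tag{4}
\]

Set \(R=R_L\). Obtain the final \(\hat\xi\) from (3) on layer \(L+1\) within \(R\), and put \(\tau=(L\hat v)^{-1/2}\).

**Step 2: form nodewise likelihoods.** For \(i\in F\), let \(b_i=\sum_{j\in R}A_{ij}\) and \(d_i=\sum_{j\in R}A_{ji}\). For \(\theta=(x,y)\in\mathbb R^2\), define

\[
\hat K_i(\theta)=\sum_{j\in R}\log(1+\hat u_{ij}e^x+\hat u_{ji}e^y+\hat m_{ij}e^{x+y}),
\]
\[
\hat l_i(\theta)=xb_i+yd_i-\hat K_i(\theta),\qquad \hat D_i(\theta)=\sup\hat l_i-\hat l_i(\theta).
\]

**Step 3: test.** Compute

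\[
\Lambda_i=\inf_{x\in\mathbb R,\,y\le\tau}\hat D_i(x,y),\qquad U_i=\sup_x\hat l_i(x,\tau)-\hat l_i(-\tau,\tau),\qquad N_i=\#\{j\in F:U_j\ge U_i\}.
\]

Select \(\beta_i\) if

\[
\Lambda_i>\log N_i+L^{-1/2}\log n.\tag{5}
\]

The sender effects are selected in the same way after transposing \(A\) and the covariate array. We write \(\hat S\) for the resulting set.

Every optimization above is convex and has fixed dimension. Every node is tested, since Step 1 only chooses the partners against which it is compared.

The statistic \(U_i\) depends on the links of \(i\) only through \(b_i\). A node whose out-degree ranks \(k\)th in significance has its receiver effect tested, conditionally on that out-degree, at a level slightly below \(1/k\). As \(\sum_k1/k\) grows only logarithmically, this controls false selections without knowledge of \(|S|\).

## 3 Theory

We treat the covariates as fixed.

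**Assumption 1.** The dimension \(p\) is fixed, the \(Z_{ij}\) are uniformly bounded, \(\gamma\in\Gamma\), and \(\sum_{i\ne j}z_{ij}z_{ij}^T\succeq cn^2I\).

**Assumption 2.** We have \(\delta\ge0\), \(a\ge c\) and \(v\le Cn\). Also \(|S|\le n^\kappa\) for a fixed \(\kappa\in(0,1)\).

**Assumption B1.** We have \(L\to\infty\), \(L\le\log\log n\) and \(ne^{-|\mu+\delta|}\ge L^8\).

Assumption 1 permits dyadic covariates built from node attributes. Under the random design of Stein and Leng, it holds with probability tending to one by Hoeffding's inequality.

Assumption 2 implies \(ne^{-|\mu+\delta|}=n\min(a/m,m/a)\ge ca\). Hence B1 holds for slowly growing \(L\) whenever \(a\to\infty\). It also holds in bounded-degree networks with \(a\asymp m\asymp1\). It does not involve \(|S|\).

### 3.1 Model selection consistency

If all other nodes are baseline, the dyads at node \(i\) form an exponential family in \(\theta_i\), with log-partition function

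\[
K_i(x,y)=\sum_{j\ne i}\log(1+u_{ij}e^x+u_{ji}e^y+m_{ij}e^{x+y}).
\]

Its Chernoff divergences are

\[
J_{i,\omega}(\theta^0,\theta^1)=(1-\omega)K_i(\theta^0)+\omega K_i(\theta^1)-K_i\big((1-\omega)\theta^0+\omega\theta^1\big),\qquad \omega\in[0,1].
\]

For \(\theta=(x,y)\in\mathbb R_+^2\), define \(\mathcal E_i=\min(\mathcal E_i^{(1)},\mathcal E_i^{(2)})\), where

\[
\mathcal E_i^{(1)}(\theta)=\max_\omega\frac{J_{i,\omega}(0,\theta)}{(1-\omega+\omega\kappa)\log n},\qquad
\mathcal E_i^{(2)}(\theta)=\min_{0\le\nu\le1}\max_\omega\frac{J_{i,\omega}((x+\nu y,0),\theta)}{\kappa\log n}.\tag{6}
\]

The first exponent measures separation from roughly \(n\) baseline nodes. The second measures separation from up to \(n^\kappa\) nodes that have only a sender effect.

**Theorem 1.** *Let Assumptions 1, 2 and B1 hold, and fix \(\varepsilon\in(0,1)\). With probability tending to one, uniformly over the parameters allowed by the assumptions:*

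1. *\(\hat S\subseteq S\);*
2. *every \(\beta_i\ge v^{-1/2}\) with \(\mathcal E_i(\theta_i)\ge1+\varepsilon\) is selected, and so is every \(\alpha_i\) satisfying the transposed condition.*

No lower bound is imposed on the remaining nonzero effects. A simpler sufficient condition is as follows.

**Corollary 2.** *Under the same assumptions, there is a constant \(C_1\) such that, if \(a\ge C_1^2\log n\), then*

\[
P\Big(\{k:\vartheta_k\ge C_1\sqrt{\log n/a}\}\subseteq\hat S\subseteq S\Big)\to1.
\]

**Remark.** In the setting of Stein and Leng we have \(a\ge cn\rho_n\). Provided \(\mu\) is bounded above, their assumptions imply ours with \(\kappa=1/4\). Corollary 2 then gives their conclusion for \(\hat S\), with a threshold smaller by a factor of order \(\sqrt{\rho_n}\). The only case of their theorem not covered is that of baseline link probabilities approaching one.

Three lemmas underlie Theorem 1. The first shows that Step 1 removes the hubs and keeps all baseline nodes.

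**Lemma 3 (Reference set).** *With probability tending to one, for every fold, \(R\) contains all baseline nodes of \(V\), and*

\[
\max_{j\in R}\big(e^{\max(\alpha_j,\beta_j)}-1\big)\le\frac{(\log n)^4}{\sqrt v},\qquad \|\hat\xi-\xi\|\le\frac C{L\sqrt v}.\tag{7}
\]

Fix a fold. Condition on the layers and on the subgraph on \(V\), and suppose that the conclusion of Lemma 3 holds for this fold. The pairs \((b_i,d_i)\), \(i\in F\), are then independent. Their true log-partition functions are

\[
\tilde K_i(x,y)=\sum_{j\in R}\log(1+u_{ij}e^{x+\beta_j}+u_{ji}e^{y+\alpha_j}+m_{ij}e^{x+y+\alpha_j+\beta_j}).
\]

Define \(\tilde l_i\) and \(\tilde D_i\) from \(\tilde K_i\) as in Step 2.

At a hub, the difference between \(\hat K_i\) and \(\tilde K_i\) can shift the expected degrees by many standard deviations. The next lemma shows that a small change of parameter absorbs this shift, however large the hub.

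**Lemma 4 (Transfer).** *For every \(\theta\in\mathbb R^2\) there is \(\theta'\) with \(\|\theta'-\theta\|\le C/(L\sqrt v)\) such that, for all values of \((b_i,d_i)\),*

\[
(1-C/L)\tilde D_i(\theta)\le\hat D_i(\theta')\le(1+C/L)\tilde D_i(\theta).
\]

The last lemma allows the levels in (5) to depend on the out-degrees.

**Lemma 5 (Conditional tail).** *For all \(z\ge0\), we have \(P(\inf_x\tilde D_i(x,\beta_i)>z\mid b_i)\le Ce^{-z}\).*

### 3.2 Optimality

The constant one in Theorem 1 cannot be lowered, even when \(\xi\) and \(\kappa\) are known.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and fix \(\varepsilon\in(0,1)\). Let \(\mathcal M\) be a set of \(n^{1-o(1)}\) nodes. For \(i\in\mathcal M\), let \(\theta_i^*=(x_i,y_i)\in\mathbb R_+^2\) satisfy \(y_i>0\) and \(\mathcal E_i(\theta_i^*)\le1-\varepsilon\). Suppose \(\max_i\|\theta_i^*\|=o(\sqrt{\log n})\). Then every estimator \(\check S\) satisfies*

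\[
\inf_{\vartheta\ge0:\,|S|\le n^\kappa}P\big(\{n+i:i\in\mathcal M,\ \theta_i=\theta_i^*\}\subseteq\check S\subseteq S\big)\to0.
\]

### 3.3 Sparse networks

In sparse networks the threshold depends on three numbers per node. Put

\[
a_i^{\rm out}=\sum_{j\ne i}u_{ij},\qquad a_i^{\rm in}=\sum_{j\ne i}u_{ji},\qquad m_i=\sum_{j\ne i}m_{ij}.
\]

Let \(\mathcal E_i^\circ\) be the exponent obtained from (6) when \(K_i\) is replaced by

\[
K_i^\circ(x,y)=a_i^{\rm out}e^x+a_i^{\rm in}e^y+m_ie^{x+y}.
\]

The threshold \(t_{n+i}\) for \(\beta_i\) is the unique positive solution of \(\mathcal E_i^\circ(0,t)=1\). The threshold \(t_i\) for \(\alpha_i\) is defined by exchanging "in" and "out".

**Theorem 3.** *Let Assumptions 1, 2 and B1 hold, with \(v\le n^{1-c_1}\) for some \(c_1>0\). Fix \(\varepsilon\in(0,1)\). The infima below are over \(\vartheta\ge0\) with \(|S|\le n^\kappa\).*

1. *\(\inf_\vartheta P(\{k:\vartheta_k\ge(1+\varepsilon)t_k\}\subseteq\hat S\subseteq S)\to1\).*
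2. *For every estimator \(\check S\), \(\inf_\vartheta P(\{k:\vartheta_k\ge(1-\varepsilon)t_k\}\subseteq\check S\subseteq S)\to0\).*
3. *Uniformly in \(k\), we have \(e^{t_k/2}-1\asymp\sqrt{\log n/a}\). If \(a/\log n\to\infty\), then*

\[
t_{n+i}=(1+o(1))\sqrt{\frac{2\log n}{a_i^{\rm in}+m_i}}\ \max\left\{1+\sqrt\kappa,\ 2\sqrt{\frac\kappa{1-\varrho_i^2}}\right\},\qquad
\varrho_i^2=\frac{m_i^2}{(a_i^{\rm out}+m_i)(a_i^{\rm in}+m_i)}.\tag{8}
\]

Asymptotically, \(\varrho_i\) is the correlation between the in-degree and out-degree of node \(i\) when \(\vartheta=0\). Without covariates it is the fraction of links that are returned.

At a given expected in-degree, reciprocity has no first-order cost as long as \(\varrho_i^2\le1-4\kappa/(1+\sqrt\kappa)^2\). Beyond this point, telling senders from receivers is harder than finding the active nodes. When \(a\) is bounded, the threshold is \(\log\log n+O(1)\), whatever the number of mutual links.

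## 4 Conclusion

Sparse sender and receiver effects can be selected consistently when the two links in a dyad are strongly dependent. In sparse networks the smallest selectable signal is known up to a factor \(1+o(1)\), and it is attained without knowing how many effects are nonzero.

The results are asymptotic, and we have not calibrated the slowly vanishing terms in (4) and (5) for small networks. Negative reciprocity, a number of active nodes proportional to \(n\), and dependence between dyads are not treated.

# Supplementary Materials

Throughout, \(n\) is sufficiently large and \(s=n^\kappa\). By Assumption 1, \(u_{jk}\asymp a/n\), \(m_{jk}\asymp m/n\) and \(w_{jk}\asymp v/n\le C\).

## A Proof of Lemma 3

### A.1 The pilot fit

Define the residuals

\[
r^{(1)}_{jk}=Y_{jk}-u_{jk}O_{jk},\qquad r^{(2)}_{jk}=M_{jk}-m_{jk}O_{jk},
\]
\[
r_{jk}=r^{(1)}_{jk}+r^{(1)}_{kj}+r^{(2)}_{jk}=1-O_{jk}-w_{jk}O_{jk}.
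\]

With sums taken as in (3), put

\[
\zeta_1=\frac L{na}\Big\|\sum r^{(1)}_{jk}z_{jk}\Big\|,\qquad \zeta_2=\frac L{nm}\Big|\sum r^{(2)}_{jk}\Big|.
\]

**Lemma 6.** *Suppose that \(\sum O_{jk}z_{jk}z_{jk}^T\succeq c(n^2/L)I\) and \(\sum Y_{jk}>0\). Then the pilot fit exists, and for all pairs \(j\ne k\),*

\[
\hat w_{jk}\asymp\frac{\hat v}n\asymp\frac{\sum(1-O)}{\sum O},\qquad n|\hat w_{jk}-w_{jk}|\le C(v\zeta_1+m\zeta_2).\tag{9}
\]

*If \(\zeta_1+\zeta_2\) is below a small constant, then \(\|\hat\xi-\xi\|\le C(\zeta_1+\zeta_2)\).*

*Proof.* The criterion is coercive in \(\mu\) and \(\Gamma\) is compact, so a minimizer exists. The first-order condition for \(\mu\) and the definition of \(\hat\delta\) give \(\sum O\hat w=\sum(1-O)\). Since \(\hat\gamma^TZ_{jk}\) is bounded, the first part of (9) follows.

Moving from the true \((\mu,\gamma)\) by a vector \(h\) with \(\|h\|\le1\) changes the criterion by

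\[
-h^T\sum r^{(1)}z+\sum Ou\,(e^{h^Tz}-1-h^Tz)\ge\frac{na}L\big(c\|h\|^2-\zeta_1\|h\|\big).
\]

Suppose \(\zeta_1\le c'\) for a small constant \(c'\). By convexity, \((\hat\mu,\hat\gamma)\) is within \(C\zeta_1\) of the truth. Hence

\[
\frac{\hat u_{jk}}{u_{jk}}=e^{O(\zeta_1)},\qquad \frac{\hat m_{jk}}{m_{jk}}=e^{O(\zeta_1)}\frac{\sum M_{j'k'}}{\sum O_{j'k'}m_{j'k'}}=1+O(\zeta_1+\zeta_2).
\]

This proves the remaining claims in this case. If \(\zeta_1>c'\), use \(\sum(1-O)=\sum Ow+\sum r\) in the first part of (9). This gives \(n(\hat w_{jk}+w_{jk})\le C(v+a\zeta_1+m\zeta_2)\le C(v\zeta_1+m\zeta_2)\). ∎

### A.2 Moments and a regularity event

Let \(o_{jk}\) be the true odds that the dyad \(\{j,k\}\) is not null. Then

\[
g_{jk}:=\mathbb Er_{jk}=\frac{o_{jk}-w_{jk}}{1+o_{jk}}\in[0,1],\qquad \mathbb Er^{(1)}_{jk}=\frac{u_{jk}(e^{\alpha_j+\beta_k}-1)}{1+o_{jk}},
\]

and

\[
o_{jk}-w_{jk}\ge(u_{jk}+m_{jk})(e^{\alpha_j+\beta_k}-1).\tag{10}
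\]

It follows that \(0\le\mathbb Er^{(1)}_{jk}\le C(a/v)g_{jk}\) and \(0\le\mathbb Er^{(2)}_{jk}\le g_{jk}\). Since the indicators \(O,Y,M\) are mutually exclusive,

\[
\mathbb E(r_{jk}^{(1)})^2\le\mathbb Er_{jk}^{(1)}+\frac{Ca}n,\qquad \mathbb E(r_{jk}^{(2)})^2\le\mathbb Er_{jk}^{(2)}+\frac{Cm}n,\qquad \mathbb Er_{jk}^2\le g_{jk}+\frac{Cv}n.\tag{11}
\]

Let \(V_0\) be the set of baseline nodes in \(V\), so that \(|V_0|=n-o(n)\). We have \(g_{jk}=0\) within \(V_0\). For a fixed \(k\), the values \(g_{jk}\), \(j\in V_0\), agree up to constant factors. Indeed, changing \(j\) changes each nonnegative term of the numerator and denominator by a bounded factor.

Let \(\mathcal G\) be the event that the following hold for every fold.

- In each layer, the dyads within \(V_0\) satisfy the hypotheses of Lemma 6, and at least \(cnv/L\) of them are not null.
- Each node of \(V\) has at least \(cn/L\) partners in \(V_0\) with which its dyad lies in layer \(L+1\).

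Deleting \(o(n)\) nodes changes the Gram matrix in Assumption 1 by \(o(n^2)\), and a baseline dyad is null with probability at least \(c\). The Hoeffding and Chernoff bounds therefore give \(P(\mathcal G)\to1\).

### A.3 One round of screening

Put

\[
n_\ell=n^{1-\ell/L},\qquad B_\ell=(\log n)^3(n_\ell+\sqrt v),\qquad G_{j,\ell}=\sum_{k\in R_\ell:\ \{j,k\}\text{ in a layer}>\ell}g_{jk}.
\]

We prove by induction that

\[
V_0\subseteq R_\ell\quad\text{and}\quad G_{j,\ell}\le B_\ell\ \text{ for all }j\in R_\ell.\tag{12}
\]

This is clear for \(\ell=0\). On \(\mathcal G\), (12) implies

\[
g_{jk}\le CLB_\ell/n\qquad(j\in V_0,\ k\in R_\ell).\tag{13}
\]

Assume (12) for \(\ell-1\), and write \(B=B_{\ell-1}\) and \(G_j=G_{j,\ell-1}\). Since \(\kappa<1\) and \(L\to\infty\),

\[
sB/n\le n^{-c}(n_\ell+\sqrt v).\tag{14}
\]

Condition on which dyads of \(V\) form each of the layers \(1,\dots,\ell-1\), and on their states. This determines \(R_{\ell-1}\) and the \(G_j\). The remaining dyads are independent with unchanged laws, and each falls in layer \(\ell\) with probability \(f=1/(L+2-\ell)\). Their total of \(g_{jk}\) within \(R_{\ell-1}\) is at most \(sB\), since every nonzero term involves an active node.

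By (11) and Markov's inequality for second moments, with conditional probability at least \(1-2L^{-4}\),

\[
\Big\|\sum r^{(1)}z\Big\|\le CL^2\Big(\frac avsB+\sqrt{na}\Big),\qquad \Big|\sum r^{(2)}\Big|\le CL^2(sB+\sqrt{nm}).
\]

Note that \(v/\sqrt{na}\le C\sqrt v\). Intersecting with \(\mathcal G\) and using (9) and (14), we obtain

\[
n\max_{j,k}|\hat w_{jk}-w_{jk}|\le n_\ell/4+CL^3\sqrt v,\qquad cv/L\le\hat v\le CL^3(v+n_\ell).\tag{15}
\]

With \(w\) in place of \(\hat w\), the sum in (4) has bounded independent terms, mean \(fG_j\), and variance at most \(fG_j+Cv\). Apply Bernstein's inequality and (15). Outside a further event of conditional probability at most \(n^{-2}\), all \(j\in R_{\ell-1}\) satisfy

\[
|\hat r_j-fG_j|\le fG_j/2+n_\ell/4+C\sqrt v\log n.\tag{16}
\]

For \(j\in V_0\), (13) and (14) give \(G_j\le CLsB/n=o(n_\ell+\sqrt v)\). By (16) and the lower bound on \(\hat v\), node \(j\) passes (4).

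Conversely, if \(j\) passes (4), then (16) and the upper bound on \(\hat v\) give

\[
G_{j,\ell}\le G_j\le CL^3(\log n)^2(n_\ell+\sqrt v)\le B_\ell.
\]

This proves (12). The total failure probability over all rounds and folds is at most \(P(\mathcal G^c)+O(L^{-2})\).

### A.4 The final fit

By (13) with \(\ell=L\), we have \(g_{jk}\le CL(\log n)^3\sqrt v/n=o(1)\) for \(j\in V_0\) and \(k\in R\). Hence \(1+o_{jk}=(1+w_{jk})/(1-g_{jk})\le C\). Applying (10) in both orientations gives the first bound in (7).

Consequently, for dyads within \(R\) that have an active endpoint,

\[
\mathbb Er^{(1)}_{jk}\le\frac an\cdot\frac{C(\log n)^{16}}{\sqrt v},\qquad \mathbb Er^{(2)}_{jk}\le\frac mn\cdot\frac{C(\log n)^{16}}{\sqrt v}.
\]

There are at most \(sn\) such dyads. Condition on the first \(L\) layers and use (11) again. With probability at least \(1-2L^{-4}\), the final layer has

\[
\zeta_1+\zeta_2\le CL^3\big\{n^{\kappa-1+o(1)}v^{-1/2}+(n\min(a,m))^{-1/2}\big\}.
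\]

By B1, \(n\min(a,m)\ge L^8v/2\). The right-hand side is therefore at most \(C/(L\sqrt v)\). Lemma 6 and a union bound over the folds complete the proof. ∎

## B Proof of Theorem 1

We often omit the node index. Write \(H,\hat H,\tilde H\) for the Hessians of \(K,\hat K,\tilde K\). Each is a sum of covariance matrices of dyads. Sections B.2–B.5 use the conditioning described after Lemma 3.

### B.1 Elementary tools

Suppose that \(dP/dQ\propto e^h\) on a finite set. Since a variance is a minimum of mean squared deviations, every function \(f\) satisfies

\[
e^{-2\|h\|_\infty}\operatorname{Var}_Qf\le\operatorname{Var}_Pf\le e^{2\|h\|_\infty}\operatorname{Var}_Qf.\tag{17}
\]

Let \(\psi(t)=\log\mathbb E_Qe^{th}\). Convexity, Taylor's formula and (17) give, for \(q\ge1\),

\[
\log\mathbb E_Q(dP/dQ)^q=\psi(q)-q\psi(1)\le\psi(q)-q\psi'(0)\le q^2e^{2q\|h\|_\infty}\operatorname{Var}_Qh.\tag{18}
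\]

Next, suppose \(X\) takes finitely many values and \(\mathbb Ee^{tX}\le C_0e^{\phi(t)}\) for all real \(t\). Chernoff's bound, applied separately to \(t\ge0\) and \(t\le0\), gives

\[
P\big(\sup_t\{tX-\phi(t)\}>z\big)\le2C_0e^{-z}.\tag{19}
\]

By (17), each summand of \(H(\theta)\) lies between \(cH(\theta)/n\) and \(CH(\theta)/n\). Also \(H(\theta+h)\preceq e^{C\|h\|}H(\theta)\). Both statements are uniform in \(\theta\in\mathbb R^2\).

Finally, with \(\Delta=\theta^1-\theta^0\),

\[
J_\omega(\theta^0,\theta^1)=\int_0^1\min\{z(1-\omega),\omega(1-z)\}\,\Delta^TH(\theta^0+z\Delta)\Delta\,dz.\tag{20}
\]

**Lemma 7.** *The following hold.*

1. *\(0\le H_{xy}\le H_{xx}\), and \(J_\omega(0,\theta)\) is nondecreasing in each coordinate of \(\theta\in\mathbb R_+^2\).*
2. *Replacing the segment \([\theta^0,\theta^1]\) by a subsegment does not increase \(\max_\omega J_\omega\).*
3. *For \(y^0<y\), the minimum over \(x^0\in\mathbb R\) of \(\max_\omega J_\omega((x^0,y^0),(x,y))\) is attained in \([x,x+y-y^0]\).*

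*Proof.* The covariance of \(A_{ij}\) and \(A_{ji}\) equals \(\operatorname{Var}(A_{ij})\) times

\[
P(A_{ji}=1\mid A_{ij}=1)-P(A_{ji}=1\mid A_{ij}=0).
\]

This difference lies in \([0,1]\) because \(\delta\ge0\). The gradient of \(J_\omega(0,\theta)\) is \(\omega\{\nabla K(\theta)-\nabla K(\omega\theta)\}\), which is then nonnegative. This proves part 1.

Part 2 holds because \(\max_\omega J_\omega\) is the largest gap between a convex function and its chord.

For part 3, the derivative of \(J_\omega\) in \(x^0\) is \(\omega(1-\omega)\) times an average of \(H_{xx}(x^0-x)-H_{xy}(y-y^0)\). It is nonpositive for \(x^0\le x\) and nonnegative for \(x^0\ge x+y-y^0\). ∎

### B.2 Proof of Lemma 4

For \(j\in R\) and \(\sigma\in\{0,1\}^2\), let \(h_j(\sigma)\) be the log-weight of state \(\sigma\) in \(\hat K\) minus that in \(\tilde K\). It does not depend on \(\theta\), and

\[
\|h_j\|_\infty\le C/(L\sqrt v)+\alpha_j+\beta_j.
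\]

Interpolate the log-weights linearly to obtain functions \(K^t\), with \(K^0=\tilde K\) and \(K^1=\hat K\).

The set \(R\) omits \(O(n/L)\) nodes. By (7) and (17), each baseline summand of \(\nabla^2K^t\) is within a factor \(1+O(1/L)\) of the corresponding summand of \(H\). The active summands total at most \(n^{\kappa-1+o(1)}H\). Hence

\[
(1-C/L)H(\theta)\preceq\nabla^2K^t(\theta)\preceq(1+C/L)H(\theta)\qquad(\theta\in\mathbb R^2,\ 0\le t\le1).\tag{21}
\]

In a minimal exponential family on a finite set, the mean map is a diffeomorphism onto the interior of the convex hull of the support (Brown 1986, Theorem 3.6). Here that interior is \((0,|R|)^2\). So there is a smooth path \(\theta(t)\), starting at \(\theta\), with \(\nabla K^t(\theta(t))=\nabla\tilde K(\theta)\).

Let \(p_j\) be the law of dyad \(j\) along this path. For each of the six pairs \(e=\{\sigma,\sigma'\}\) of states, put

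\[
\chi_e=\sigma-\sigma',\qquad W_e=\sum_jp_j(\sigma)p_j(\sigma'),\qquad \bar h_e=W_e^{-1}\sum_jp_j(\sigma)p_j(\sigma')\{h_j(\sigma)-h_j(\sigma')\}.
\]

Differentiating the equation for the path, and writing covariances as sums over pairs of states, gives

\[
\sum_eW_e\chi_e\big(\chi_e^T\dot\theta(t)+\bar h_e\big)=0.
\]

These are the normal equations of a weighted least squares problem. We use Jacobi's representation of the solution, which follows from Cramer's rule and the Cauchy–Binet formula. It expresses \(\dot\theta(t)\) as a convex combination of the solutions \(\upsilon\) of the systems

\[
\chi_e^T\upsilon=-\bar h_e,\qquad \chi_{e'}^T\upsilon=-\bar h_{e'},
\]

with weights proportional to \(W_eW_{e'}\det(\chi_e,\chi_{e'})^2\). The six vectors \(\chi_e\) are fixed. Thus \(\|\dot\theta(t)\|\le C\max_e|\bar h_e|\), whatever the \(W_e\).

The products \(p_j(\sigma)p_j(\sigma')\) agree up to constant factors across baseline \(j\). They are at most \(n^{o(1)}\) times larger for active \(j\). By (7),

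\[
|\bar h_e|\le C/(L\sqrt v)+n^{\kappa-1+o(1)}v^{-1/2}\le C/(L\sqrt v).
\]

Therefore \(\theta'=\theta(1)\) satisfies \(\|\theta'-\theta\|\le C/(L\sqrt v)\) and \(\nabla\hat K(\theta')=\nabla\tilde K(\theta)\).

At this common mean, the Hessians of the convex conjugates \(\hat K^*\) and \(\tilde K^*\) are \(\hat H(\theta')^{-1}\) and \(\tilde H(\theta)^{-1}\). By (21) and (17), they agree up to a factor \(1+O(1/L)\). Since \(\theta\) was arbitrary, this holds throughout \((0,|R|)^2\).

Put \(T=(b,d)\) and \(T_0=\nabla\tilde K(\theta)\). Then

\[
\tilde D(\theta)=\int_0^1(1-z)(T-T_0)^T\nabla^2\tilde K^*(T_0+z(T-T_0))(T-T_0)\,dz,
\]

and \(\hat D(\theta')\) is the same integral with \(\hat K^*\). The formulas remain valid for \(T\) on the boundary, since a finite closed convex function is continuous along segments. Comparing the integrands proves the lemma. ∎

### B.3 Proof of Lemma 5

Fix \(b\in\{0,\dots,|R|\}\). Let \(W_b(y)\) be the coefficient of \(e^{xb}\) in \(e^{\tilde K(x,y)}\), and let \(\phi_b(y)=\inf_x\{\tilde K(x,y)-xb\}\). We claim that

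\[
W_b(y)\asymp C_be^{\phi_b(y)}\quad\text{uniformly in }b\text{ and }y,\tag{22}
\]

where \(C_b\) does not depend on \(y\). For \(b\in\{0,|R|\}\), equality holds with \(C_b=1\).

Otherwise the infimum is attained at an \(x\) for which \(b_i\) has mean \(b\) under the parameter \((x,y)\). Then

\[
W_b(y)=e^{\phi_b(y)}P_{x,y}(b_i=b).
\]

Let \(P_j=P_{x,y}(A_{ij}=1)\), and let \(P_*\) be its value at one baseline node of \(R\). For baseline \(j\), we have \(P_j\asymp P_*\) and \(1-P_j\asymp1-P_*\). For the at most \(s\) active nodes, these relations hold up to factors \(n^{o(1)}\). Hence \(b\asymp|R|P_*\) and \(|R|-b\asymp|R|(1-P_*)\), so

\[
\varsigma^2:=\operatorname{Var}_{x,y}(b_i)\asymp b(|R|-b)/|R|\ge1/2.
\]

If a sum of independent Bernoulli variables has an integer mean, that mean is a mode (Darroch 1964). Chebyshev's inequality therefore gives \(P_{x,y}(b_i=b)\ge c/\varsigma\). The characteristic function of \(b_i\) has modulus at most \(\exp\{-\varsigma^2(1-\cos t)\}\), so Fourier inversion gives \(P_{x,y}(b_i=b)\le C/\varsigma\). This proves (22).

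It follows that

\[
\mathbb E(e^{td_i}\mid b_i=b)=\frac{W_b(\beta_i+t)}{W_b(\beta_i)}\le Ce^{\phi_b(\beta_i+t)-\phi_b(\beta_i)}.
\]

Since \(\inf_x\tilde D(x,\beta_i)=\sup_t\{td_i-\phi_b(\beta_i+t)+\phi_b(\beta_i)\}\), the lemma follows from (19). ∎

### B.4 Excluding inactive parameters

Suppose \(\beta_i=0\). The displacement in Lemma 4 is smaller than \(\tau\). Applying that lemma at every point \((x,0)\) gives

\[
\Lambda_i\le(1+C/L)\inf_x\tilde D_i(x,0).
\]

As \(N_i\le n\), selection by (5) implies

\[
\inf_x\tilde D_i(x,0)>\log N_i+\tfrac12L^{-1/2}\log n.
\]

Condition on all \(b_j\), \(j\in F\). This fixes the ranks. By independence across the fold, Lemma 5 still applies. The probability of falsely selecting some \(\beta_i\) in the fold is at most

\[
Cn^{-1/(2\sqrt L)}\sum_{i\in F}N_i^{-1}\le C(1+\log n)\,n^{-1/(2\sqrt L)}=o(1/L).\tag{23}
\]

### B.5 Including active parameters

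Set \(\eta=\varepsilon/10\).

**Step 1: the deviance at the truth.** Write

\[
\tilde D_i(\theta_i)=\inf_x\tilde D_i(x,\beta_i)+\big\{\sup_x\tilde l_i(x,\beta_i)-\tilde l_i(\theta_i)\big\}.
\]

The second term is a function of \(b_i\), with tail at most \(2e^{-z}\) by (19). Together with Lemma 5, this shows that \(\mathbb Ee^{t\tilde D_i(\theta_i)}\) is bounded for each fixed \(t<1\).

Let \(\theta_i'\) be the point given by Lemma 4. A union bound shows that, with probability \(1-O(n^{-c})\), all active \(i\in F\) satisfy

\[
\hat D_i(\theta_i')\le(1+\eta)\kappa\log n.\tag{24}
\]

**Step 2: the ranks.** Let \(j\in F\) be baseline. Let \(P\) be the true law of its dyads with \(R\), and let \(Q\) be the fitted law at \((-\tau,\tau)\).

For a partner \(k\), the difference \(h\) of log-weights vanishes at the null state. Thus \(\operatorname{Var}_Qh\le C\|h\|_\infty^2v/n\). If \(k\) is baseline, then \(\|h\|_\infty\le C\tau\). If \(k\) is active, (7) gives

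\[
\|h\|_\infty\le C\min\{(\log n)^4v^{-1/2},\ \log\log n\}.
\]

Summing (18) over partners, we get for each fixed \(q\ge1\)

\[
\log\mathbb E_Q(dP/dQ)^q\le C_q\tau^2v+n^{\kappa-1+o(1)}=o(1).
\]

By (19), \(Q(U_j>z)\le2e^{-z}\). Hölder's inequality with \(q=2/\eta\) then gives \(\mathbb E_Pe^{(1-\eta)U_j}\le C\). Apply Markov's inequality to the sum over baseline \(j\). With probability \(1-O(n^{-\eta})\),

\[
N_i\le n^\kappa+n^{1+\eta}e^{-(1-\eta)U_i}\qquad\text{for all }i\in F.\tag{25}
\]

**Step 3: separation.** Assume (24) and (25). Let \(\theta_i=(x,y)\) satisfy the condition of the theorem, and write \(\theta'=\theta_i'=(x',y')\). Then \(\|\theta'-\theta_i\|\le\tau=o(y)\) and \(\tau\to0\).

For any \(\theta^0\), bound \(\sup\hat l\) from below by its value at \((1-\omega)\theta^0+\omega\theta'\). Using (20) and (21), we get

\[
(1-\omega)\hat D(\theta^0)+\omega\hat D(\theta')\ge(1-C/L)J_\omega(\theta^0,\theta').\tag{26}
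\]

First take \(\theta^0=(-\tau,\tau)\). Then \(\theta'-\theta^0\ge(x,y-2\tau)\ge(1-o(1))\theta_i\) coordinatewise. The segment \([\theta^0,\theta']\) is pointwise within \(O(\tau)\) of \([0,\theta_i]\). As \(H\) has nonnegative entries, (20) gives

\[
J_\omega(\theta^0,\theta')\ge(1-o(1))J_\omega(0,\theta_i).
\]

Choose the \(\omega\in(0,1)\) attaining \(\mathcal E_i^{(1)}(\theta_i)\). Then (24) and (26) give

\[
\hat D(-\tau,\tau)\ge(1+5\eta)\log n.\tag{27}
\]

Next take any \(\theta^0\) with second coordinate at most \(\tau\). By parts 2 and 3 of Lemma 7, \(\max_\omega J_\omega(\theta^0,\theta')\) is at least its value at the starting point \((x'+\nu(y'-\tau),\tau)\), for some \(\nu\in[0,1]\).

The resulting segment is pointwise within \(O(\tau)\) of \([(x+\nu y,0),\theta_i]\). It is parallel to that segment, and their lengths have ratio \(1-o(1)\). By (20),

\[
\max_\omega J_\omega(\theta^0,\theta')\ge(1-o(1))(1+\varepsilon)\kappa\log n,
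\]

uniformly in \(\theta^0\). Now (24) and (26) give

\[
\Lambda_i\ge(1+5\eta)\kappa\log n.\tag{28}
\]

**Step 4: the decision.** By (24) and (28), \(\hat D(\theta')<\Lambda_i\), while \(y'>\tau\). Convexity of \(\hat D\) implies that the infimum defining \(\Lambda_i\) may be restricted to the line \(y=\tau\). Hence

\[
\Lambda_i+U_i=\hat D(-\tau,\tau).
\]

If the first term in (25) is the larger, then (28) gives \(\Lambda_i-\log N_i\ge5\eta\kappa\log n-\log2\).

Otherwise \(U_i\le2\log n\), so \(\log N_i\le\log2+(1+3\eta)\log n-U_i\). Then (27) gives \(\Lambda_i-\log N_i\ge2\eta\log n-\log2\).

In both cases (5) holds, because \(L\to\infty\).

### B.6 Putting it all together

Given the conclusion of Lemma 3 for a fold, the failure probabilities in (23), (24) and (25) are \(o(1/L)\). Summing over folds, and applying the same argument to the transposed network, proves Theorem 1. ∎

## C Proof of Theorem 2

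Set \(\eta=\varepsilon\kappa/4\). One of the two exponents in (6) is at most \(1-\varepsilon\) on at least half of \(\mathcal M\). Choose a subset \(\mathcal M'\) of that half as follows.

- **First exponent.** Take \(|\mathcal M'|=\lfloor n^{1-\eta}\rfloor\), \(\theta_i^0=0\) and \(\pi_1=n^{\kappa-1}\).
- **Second exponent.** Take \(|\mathcal M'|=\lfloor n^\kappa/2\rfloor\), \(\theta_i^0=(x_i+\nu_iy_i,0)\) with \(\nu_i\) minimizing in (6), and \(\pi_1=1/2\).

Put \(\pi_0=1-\pi_1\). Draw independent Bernoulli\((\pi_1)\) labels \(\iota_i\), \(i\in\mathcal M'\). Set \(\theta_i=\theta_i^*\) if \(\iota_i=1\), and \(\theta_i=\theta_i^0\) otherwise. All other nodes are baseline.

This prior has \(|S|\le n^\kappa\) with probability tending to one. On the event in the theorem, \(\check S\) determines \(\iota\). It therefore suffices to show that the posterior probability \(\Pi(\iota)\) of the true labels tends to zero in probability. Indeed, for any estimator \(\check\iota\) and any \(t>0\),

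\[
P(\check\iota=\iota)\le P(\Pi(\iota)>t)+t.
\]

Let \(\iota^i\) be \(\iota\) with its \(i\)th label flipped, and write

\[
\Pi(\iota^i)/\Pi(\iota)=\exp(X_i+X_i').
\]

Here \(X_i\) collects the prior ratio and the dyads from \(i\) to nodes outside \(\mathcal M'\). The term \(X_i'\) collects the dyads inside \(\mathcal M'\). The \(X_i\) are independent.

**A variance bound.** Let \(\Delta=\theta_i^*-\theta_i^0\). In both cases \(J_{i,1/2}(\theta_i^0,\theta_i^*)\le\log n\). On an interval of \(z\) of length \(1/(1+\|\Delta\|)\), the quadratic form in (20) changes by at most a constant factor. For \(\omega=1/2\), the kernel has integral at least \(c(1+\|\Delta\|)^{-2}\) over such an interval. So, along the whole segment,

\[
\Delta^TH_i\Delta\le C(1+\|\Delta\|)^2\log n=o(\log^2n).\tag{29}
\]

**The outside dyads.** We use the tilting argument of Shannon et al. (1967). Let \(P_0,P_1\) be the two possible laws of these dyads, and put

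\[
W=\log\frac{\pi_1P_1}{\pi_0P_0},\qquad \Psi(\omega)=\log\sum(\pi_0P_0)^{1-\omega}(\pi_1P_1)^\omega.
\]

Under the tilted law proportional to the summand, \(W\) has mean \(\Psi'(\omega)\) and variance \(\Psi''(\omega)\). By (29), \(\Psi''=o(\log^2n)\).

Let \(\omega\) minimize \(\Psi\) on \([0,1]\). The mean is zero if \(\omega\) is interior, nonnegative if \(\omega=0\), and nonpositive if \(\omega=1\). In each case,

\[
\mathbb E_\omega\{\omega W_++(1-\omega)W_-\}\le\sqrt{\Psi''(\omega)}.
\]

Jensen's inequality now gives

\[
P(X_i\ge0)\ge\sum\min(\pi_0P_0,\pi_1P_1)=e^{\Psi(\omega)}\,\mathbb E_\omega e^{-\omega W_+-(1-\omega)W_-}\ge n^{-o(1)}e^{\Psi(\omega)}.
\]

Omitting dyads only lowers the Chernoff divergence, so \(e^{\Psi(\omega)}\ge\pi_0^{1-\omega}\pi_1^\omega e^{-J_{i,\omega}(\theta_i^0,\theta_i^*)}\). This is at least \(n^{-1+\varepsilon\kappa}/2\) in the first case and \(n^{-\kappa+\varepsilon\kappa}/2\) in the second.

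In both cases the expected number of \(i\in\mathcal M'\) with \(X_i\ge0\) is at least \(n^{3\eta-o(1)}\). By independence, this number exceeds \(n^{2\eta}\) with probability tending to one.

**The inside dyads.** Condition on \(\iota\). Apply (18) to each inside dyad at \(i\), with \(P\) its true law and \(Q\) its law under \(\iota^i\). All node parameters are \(o(\sqrt{\log n})\). So (17) and (29) give, for fixed \(q>0\),

\[
\log\mathbb E(e^{-qX_i'}\mid\iota)\le n^{o(1)}|\mathcal M'|/n=o(1).
\]

Taking \(q=2/\eta\) shows that \(\min_iX_i'\ge-\eta\log n\) with probability tending to one.

Combining the two parts, with probability tending to one,

\[
\frac1{\Pi(\iota)}\ge\sum_{i\in\mathcal M'}e^{X_i+X_i'}\ge n^{\eta}.\qquad∎
\]

## D Proofs of Corollary 2 and Theorem 3

In the family \(K_i\), at a point with second coordinate \(y\), the odds of \(A_{ji}=1\) given \(A_{ij}=0\) and given \(A_{ij}=1\) are

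\[
o_0=u_{ji}e^y,\qquad o_1=e^\delta u_{ji}e^y.
\]

Write \(\mathsf V_l=o_l/(1+o_l)^2\) for the conditional variances. They do not depend on the first coordinate.

### D.1 Proof of Corollary 2

For \(0\le y\le1\), we have \(o_0\asymp a/n\) and \(o_1\asymp m/a\). Assumption 2 gives \(\min(\mathsf V_0,\mathsf V_1)\ge ca/n\). Conditioning on \(A_{ij}\) shows that \(\Delta^TH\Delta\ge ca\Delta_y^2\) throughout this strip.

Let \(y_0=C_1\sqrt{\log n/a}\le1\), and suppose \(\beta_i\ge y_0\). Every segment in (6) has a subsegment rising from height \(0\) to height \(y_0\). By (20) and Lemma 7, \(\mathcal E_i(\theta_i)\ge cay_0^2/\log n=cC_1^2\). Take \(C_1\) large and apply Theorem 1. ∎

### D.2 The thresholds

On \(\mathbb R_+^2\), the Hessian \(H^\circ\) of \(K^\circ\) satisfies \(H^\circ(\lambda\theta)\succeq H^\circ(\theta)\) for \(\lambda\ge1\). By (20),

\[
\mathcal E_i^\circ(0,\lambda t)\ge\lambda^2\mathcal E_i^\circ(0,t).\tag{30}
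\]

The function \(t\mapsto\mathcal E_i^\circ(0,t)\) is continuous and positive for \(t>0\). Hence \(t=t_{n+i}\) exists and is unique.

On each segment in (6), the term \(a_i^{\rm in}e^y\) contributes \(a_i^{\rm in}(e^{t/2}-1)^2/2\) to \(J^\circ_{1/2}\). Thus \(a(e^{t/2}-1)^2\le C\log n\).

On the segment with \(\nu=1\), the term \(m_ie^{x+y}\) is constant. By concavity in \(\omega\),

\[
\kappa\log n\le\max_\omega J^\circ_\omega\le2J^\circ_{1/2}=(a_i^{\rm out}+a_i^{\rm in})(e^{t/2}-1)^2.
\]

This proves the first claim in part 3. In particular, \(t=O(\log\log n)\) and \(t\sqrt v\to\infty\).

If \(a/\log n\to\infty\), then \(t\to0\), and

\[
J^\circ_\omega=(1+o(1))\tfrac12\omega(1-\omega)\Delta^TH^\circ(0)\Delta.
\]

Direct calculation gives

\[
\max_\omega\frac{\omega(1-\omega)}{1-\omega+\omega\kappa}=\frac1{(1+\sqrt\kappa)^2},\qquad
\min_{0\le\nu\le1}(-\nu,1)H^\circ(0)(-\nu,1)^T=(a_i^{\rm in}+m_i)(1-\varrho_i^2).
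\]

The two exponents are therefore asymptotic to

\[
\frac{(a_i^{\rm in}+m_i)t^2}{2(1+\sqrt\kappa)^2\log n}\qquad\text{and}\qquad\frac{(a_i^{\rm in}+m_i)(1-\varrho_i^2)t^2}{8\kappa\log n}.
\]

Setting their minimum equal to one yields (8).

### D.3 A zero sender effect is least favourable

**Lemma 8.** *Suppose \(v\le n^{1-c_1}\) and \(0<y=O(\log\log n)\). Then \(\mathcal E_i(0,y)=(1+o(1))\mathcal E_i^\circ(0,y)\). Uniformly over \(x\ge0\) and \(y'\ge y\), we also have \(\mathcal E_i(x,y')\ge(1-o(1))\mathcal E_i(0,y)\).*

*Proof.* When \(\|\theta\|=O(\log\log n)\), each dyad is null with probability \(1-o(1)\). If \(f\) vanishes at the null state, the Cauchy–Schwarz inequality gives \(\operatorname{Var}f=(1-o(1))\mathbb Ef^2\). So \(H\) and \(H^\circ\) agree up to a factor \(1+o(1)\). This proves the first claim.

For the second claim, Lemma 7 handles \(\mathcal E^{(1)}\). For \(\mathcal E^{(2)}\), passing to a subsegment reduces the problem to \(y'=y\), with a possibly larger \(x\).

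Consider the point \((x+\nu y(1-z),yz)\). The contribution of partner \(j\) to the quadratic form in (20) is \(y^2\) times

\[
\operatorname{Var}(A_{ji}-\nu A_{ij})=(1-P_x)\mathsf V_0+P_x\mathsf V_1+P_x(1-P_x)(\nu-\varpi)^2.\tag{31}
\]

Here \(P_x\) is the probability that \(A_{ij}=1\), and \(\varpi=o_1/(1+o_1)-o_0/(1+o_0)\). Only \(P_x\) depends on \(x\). It increases with \(x\), and its odds equal \(e^xv/n\) up to factors \(n^{o(1)}\).

We have \(o_0\le o_1\) and \(o_0o_1\le n^{o(1)}m/n<1\). Hence \(\mathsf V_1\ge\mathsf V_0\).

*Case 1: \(e^xv/n\le n^{c_1/2}\).* The product of the odds of \(P_0\) and \(P_x\) is below one, so \(P_0\le P_x\le1-P_0\). Thus (31) is at least its value at \(x=0\), with the same \(\nu\) and \(z\).

*Case 2: \(e^xv/n>n^{c_1/2}\).* Now \(P_x\to1\), so (31) is at least \((1-o(1))\mathsf V_1\). Compare with the segment having \(x=0\), and \(\nu=0\) if \(m\le a\) or \(\nu=1\) if \(m>a\). On that segment, at the same \(z\),

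\[
\operatorname{Var}(A_{ji}-\nu A_{ij})\le o_0+n^{o(1)}\min(a,m)/n\le(1+o(1))\mathsf V_1.
\]

The last step uses \(o_0=(1+o(1))\mathsf V_0\) and \(\mathsf V_1\ge n^{-o(1)}\min(a,m)/v\).

In either case, summing over \(j\) and integrating in (20) proves the claim. ∎

### D.4 Proof of Theorem 3

Part 3 was proved in Section D.2.

If \(\beta_i\ge(1+\varepsilon)t_{n+i}\), then \(\beta_i\ge v^{-1/2}\). By Lemma 8 and (30), \(\mathcal E_i(\theta_i)\ge(1-o(1))(1+\varepsilon)^2\). The same holds for sender effects, so Theorem 1 gives part 1.

For part 2, take \(\mathcal M\) to be all nodes and \(\theta_i^*=(0,(1-\varepsilon)t_{n+i})\). Then \(\|\theta_i^*\|=O(\log\log n)\), and \(\mathcal E_i(\theta_i^*)\le(1+o(1))(1-\varepsilon)^2\) by Lemma 8 and (30). Theorem 2 applies. ∎

## E Proof of Proposition 1

In this section \(d_i\) is the full in-degree of node \(i\), and \(\hat d_i\) is its expectation under the penalized fit. For the unnormalized likelihood, the Karush–Kuhn–Tucker conditions include

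\[
d_i-\hat d_i\le\lambda,\qquad\text{with equality if }\hat\beta_i>0.\tag{32}
\]

Here \(a=m=n^{4/5}\). None of the events used below depends on \(\lambda\).

*Part 1.* With probability tending to one, \(d_1=(1+e^2+o(1))a\) and \(d_2=(2e+o(1))a\). In particular \(d_1-d_2>1\).

A fit with support \(S\) has \(\hat\beta_2>0=\hat\beta_1\). Every node other than \(1\) and \(2\) then has a larger fitted probability of pointing to \(2\) than to \(1\). So \(\hat d_1-\hat d_2\le1\). By (32), \(d_1-d_2\le1\), a contradiction.

*Part 2.* Let \(k=\lceil\log n\rceil\), and suppose a minimizer has support \(S\).

The first-order conditions for \(\mu\) and \(\delta\) equate the fitted and observed totals of one-way and of mutual dyads. Dyads with an active endpoint contribute \(O(kn)\) to these totals. The remaining dyads share one fitted law, and their observed totals are within \(n\) of their means with probability tending to one. So the fitted baseline state probabilities are within \(O(k/n)\) of the true ones. It follows that

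\[
|\hat\mu-\mu|+|\hat\delta-\delta|=O(kn^{-4/5}).
\]

Let \(p_0\) be the baseline link probability. With probability tending to one,

\[
d_n\le np_0+Ca\beta_n+k+n^{0.45}=np_0+o(\sqrt n).
\]

Since \(\hat\beta_n>0\) and \(\hat\alpha_n=0\), we have \(\hat d_n\ge np_0-O(k)\). Equality in (32) then gives \(\lambda=o(\sqrt n)\).

Now let \(i\le k<j\). The fitted log-odds of \(A_{ji}\) given \(A_{ij}\) are \(\hat\mu\) or \(\hat\mu+\hat\delta\). Both are at most \(O(kn^{-4/5})\). Hence \(\hat d_i\le n/2+o(\sqrt n)\), and (32) forces

\[
\max_{i\le k}d_i\le n/2+o(\sqrt n).
\]

However, the true probability that \(A_{ji}=1\) is \(1/2+O(n^{-2})\). The sums \(\sum_{j>k}A_{ji}\), \(i\le k\), are independent. By the central limit theorem, each exceeds \(n/2+\sqrt n\) with probability at least \(c\). Since \(k\to\infty\), one of them does so with probability tending to one. This is a contradiction. ∎
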